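# Critical Gaps for Inpainting Curved Hypersurfaces via Universal Shearlet Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $\ell^1$ inpainting of a band-pass filtered singularity carried by a smooth graph in $\mathbb R^D$. We use universal shearlets with smooth seam elements and a scaling sequence converging to $\alpha\in(0,2]$. We give a geometric condition on symmetric convex gaps under which the error at scale $j$ is $o(2^{-Nj})$ for every $N$. Where the weight of the singularity is bounded below, we prove a converse which matches it up to a dilation of the gap by $2^{\varepsilon j}$. The graph is arbitrary if $\alpha\ge1$. If $\alpha<1$, it is a hyperplane, a graph with invertible Hessian, or a cylinder over such a graph. For hyperplanes, the volume condition of Amiri and Kamyabi-Gol is replaced by a condition on the shortest side of the gap. For curved graphs and $\alpha<1$, the threshold depends on the Legendre transform of the graph. When $D\ge3$, the slab width that can be guaranteed for all smooth graphs has the exact exponent $\max\{\alpha,2-\alpha\}$, which is smallest only for parabolic scaling.

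**Keywords** Inpainting · $\ell^1$ Minimization · Shearlets · Cluster coherence · Legendre transform

**Mathematics Subject Classification** 42C40 · 42C15 · 42B20 · 65J22

## 1 Introduction

Inpainting asks for the content of a region in which data have been lost. In seismic volumes and in video, much of this content lies on surfaces. It is therefore natural to ask which gaps in a surface can be closed by sparse recovery, and how the answer depends on the representation system.

King, Kutyniok and Zhuang [13] studied this question for a line in the plane, using the clustered sparsity of Donoho and Kutyniok [6]. They showed that shearlets close gaps of width $o(2^{-j})$ at scale $j$. Their negative result concerns wavelet thresholding. Genzel and Kutyniok [8] introduced universal shearlets, whose elements have length $2^{-\alpha_jj}$ and thickness $2^{-2j}$, and proved recovery of gaps shorter than the elements. Guo, Labate and Rodriguez Ayllon [10] treated plane curves with parabolic shearlets. Planar images with several components are considered in [4, 5].

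Our starting point is the theorem of Amiri and Kamyabi-Gol [1, Theorem 3]. It concerns a hyperplane in $\mathbb R^D$ and a box-shaped gap with half-sides $h_j^1,\dots,h_j^{D-1}$. It states that the relative error is $o(2^{-Nj})$ for all $N$ if $\liminf\alpha_j>0$ and
$$h_j^1\cdots h_j^{D-1}=o\big(2^{-((D-1)\alpha_j+\varepsilon)j}\big).\tag{1}$$
We call this conclusion *rapid recovery*. Necessity is discussed there heuristically.

In this paper we replace (1) by a criterion which applies to curved hypersurfaces and to symmetric convex gaps of any shape (Theorem 1), and we prove a converse (Theorem 2). Some of the resulting critical widths $2^{-\kappa j}$ are listed below. In each case the weight is assumed not to vanish at the relevant point of the gap.

| Graph | Size of the gap | Exponent $\kappa$ |
|---|---|---|
| hyperplane, or any smooth graph if $\alpha\ge1$ | inradius | $\alpha$ |
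| definite Hessian | inradius | $\max\{\alpha,1\}$ |
| invertible Hessian, $\alpha<1$ | half-width of a slab | $\min\{2-\alpha,\,2-2/m\}$ |

For $D=3$, the number $m$ is the highest order of contact between the missing cross-section and its tangent lines. All values $m=2,3,\dots,\infty$ occur in every dimension $D\ge3$.

The first line shows that one short side suffices in (1), whatever the volume. The last line shows that the gain from greater anisotropy found in [1, 8] can turn into a loss on saddle surfaces. Theorem 3 gives the optimal exponent for the class of all smooth graphs when $D\ge3$.

Our setting has three restrictions.

- We assume $\alpha_j\to\alpha\in(0,2]$, which [1] does not. Remark 2 shows that some regularity of the sequence is needed even for (1).
- The shearlets next to the seams of the frequency pyramids are defined by a smooth normalization.
- For $\alpha<1$, Theorems 1 and 2 require condition (C) of Sect. 3.2. Theorem 3 does not.

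The positive result uses the coherence method of [6, 13]. We bound the coherence by the measure of those planes in a pencil that are almost tangent to the graph. The negative result removes the part of the image whose spectrum lies over a flat piece of the dual surface. This is in the spirit of Knapp's example in Fourier restriction theory, see [15]. For variational inpainting, the importance of thickness rather than area was shown by Chan and Kang [3].

Section 2 contains two abstract estimates. Section 3 describes the system and the model and proves the main theorems. Section 4 treats specific surfaces.

## 2 Abstract Estimates for Inpainting via $\ell^1$ Minimization

Let $\Psi=(\psi_\gamma)_{\gamma\in\Gamma}$ be a Parseval frame of $L^2(\mathbb R^D)$, and put $\|f\|_{1,\Psi}=\sum_\gamma|\langle f,\psi_\gamma\rangle|$. Then $\|f\|_2\le\|f\|_{1,\Psi}$. Given a measurable mask $\mathcal M$ and an image $f$ with $\|f\|_{1,\Psi}<\infty$, the reconstruction is
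$$f^\star\in\operatorname{argmin}\{\|u\|_{1,\Psi}: u-f\in L^2(\mathcal M)\}.\tag{2}$$
Minimizers exist by weak compactness and Fatou's lemma. Our statements apply to every minimizer.

**Lemma 1** ([13], [8]) *Let $\Lambda\subset\Gamma$. If $\sum_{\gamma\in\Lambda}|\langle g,\psi_\gamma\rangle|\le\frac14\|g\|_{1,\Psi}$ for all $g\in L^2(\mathcal M)$, then*
$$\|f^\star-f\|_{1,\Psi}\le4\sum_{\gamma\notin\Lambda}|\langle f,\psi_\gamma\rangle|.$$

*Proof* Put $g=f^\star-f$. The triangle inequality on $\Lambda$ and on its complement gives
$$0\ge\|f+g\|_{1,\Psi}-\|f\|_{1,\Psi}\ge\|g\|_{1,\Psi}-2\sum_{\gamma\in\Lambda}|\langle g,\psi_\gamma\rangle|-2\sum_{\gamma\notin\Lambda}|\langle f,\psi_\gamma\rangle|.\qquad\square$$

The next lemma is our tool for proving failure.

**Lemma 2** *Let $g\in L^2(\mathcal M)$ and $b_\gamma\in[0,1]$, and suppose that $E=\sum_\gamma|\langle g,\psi_\gamma\rangle-b_\gamma\langle f,\psi_\gamma\rangle|$ is finite. Then $\|f^\star-f\|_{1,\Psi}\ge\|g\|_{1,\Psi}-2E$.*

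*Proof* Since $f-g$ is admissible in (2),
$$\|f^\star\|_{1,\Psi}\le\sum_\gamma(1-b_\gamma)|\langle f,\psi_\gamma\rangle|+E\le\|f\|_{1,\Psi}-\|g\|_{1,\Psi}+2E.$$
The claim follows from the triangle inequality. $\square$

## 3 Inpainting of Hypersurfaces via Universal Shearlets

### 3.1 The $D$-dimensional System

Let $n=D-1\ge1$. We write points as $X=(x,t)\in\mathbb R^n\times\mathbb R$ and frequencies as $\Xi=(\xi,\tau)$, and we put $\mathbf e(s)=e^{2\pi\mathrm is}$.

Let $(\alpha_i)$ be a scaling sequence: $\alpha_0=0$, and $i\alpha_i$ is an integer at most $2i-1$ for $i\ge1$. Except in Remark 2, we assume
$$\alpha_i\to\alpha\in(0,2].$$
Put $\lambda_i=4^i$, $a_i=2^{\alpha_ii}$ and $S_i=\lambda_i/a_i\in\mathbb N$.

We use the smooth real windows $\widehat\Phi$, $W$, $v$ of [1, 8, 9], with the following properties.

- $W\ge0$ is supported in $\frac1{16}\le|\Xi|_\infty\le\frac12$ and equals $1$ on $\frac18\le|\Xi|_\infty\le\frac14$.
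- $\widehat\Phi$ is supported in $[-\frac18,\frac18]^D$, and $\widehat\Phi^2+\sum_{i\ge0}W(\cdot/\lambda_i)^2=1$.
- $v$ is supported in $[-1,1]$, and $\sum_{l\in\mathbb Z}v(\cdot-l)^2=1$.

Let $\Gamma_i$ consist of the indices $\gamma=(i,d,l,k)$ with $1\le d\le D$, $l=(l_m)_{m\ne d}\in\mathbb Z^n$, $|l|_\infty\le S_i$ and $k\in\mathbb Z^D$. Define a direction $\theta_\gamma$, coordinates $\eta$ and a center $X_\gamma=(x_\gamma,t_\gamma)$ by
$$\theta_\gamma=e_d+S_i^{-1}\sum_{m\ne d}l_me_m,\qquad \Xi=\lambda_i\eta_d\theta_\gamma+a_i\eta',\qquad X_\gamma\cdot\Xi=k\cdot\eta,$$
where $\eta'=\sum_{m\ne d}\eta_me_m$. Put
$$V_{i,d,l}(\Xi)=\prod_{m\ne d}v(S_i\Xi_m/\Xi_d-l_m),\qquad\Omega_i=\sum_{d,l}V_{i,d,l}^2\in[1,D],$$
and
$$\widehat\psi_\gamma(\Xi)=(\lambda_ia_i^n)^{-1/2}\mu_\gamma(\eta)\,\mathbf e(-k\cdot\eta),\qquad \mu_\gamma(\eta)=W(\Xi/\lambda_i)\frac{V_{i,d,l}(\Xi)}{\sqrt{\Omega_i(\Xi)}}.\tag{3}$$
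The system $\Psi$ consists of these functions and the integer translates of $\Phi$.

If $|l|_\infty\le S_i-2$, then $\Omega_i=1$ on the support, and (3) is the interior shearlet of [1]. At the seams, [1] glues windows piecewise. For $D\ge3$ this produces factors such as $v(S_i\Xi_3/\max\{\Xi_1,\Xi_2\}-l_3)$, which are not differentiable. We therefore use the standard normalization by $\sqrt{\Omega_i}$, compare [11].

**Lemma 3** *The system $\Psi$ is a Parseval frame. Each $\mu_\gamma$ is supported in $\Pi_d=\{\eta\in[-\frac12,\frac12]^D:|\eta_d|\ge\frac1{32}\}$, and its derivatives of any given order are bounded uniformly in $\gamma$.*

*Proof* On the support of $V_{i,d,l}$ we have $|\eta_m|\le|\eta_d|$ and $|\Xi|_\infty\le2|\Xi_d|$. This gives the support statement. Fourier series in $\eta$ then show that
$$\sum_{\gamma\in\Gamma_i}|\langle f,\psi_\gamma\rangle|^2=\int|\widehat f(\Xi)|^2W(\Xi/\lambda_i)^2\,d\Xi.$$
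The analogous identity holds for $\Phi$, so $\Psi$ is Parseval.

At each point, boundedly many $V_{i,d',l'}$ are nonzero, and for these $|\Xi_{d'}|\ge|\Xi|_\infty/2$. Their arguments have the form $S_iG(\theta_\gamma+\eta'/(S_i\eta_d))-l'_m$ with $G(\Xi)=\Xi_m/\Xi_{d'}$. All $\eta$-derivatives of positive order of these arguments are uniformly bounded. $\square$

It follows that $\psi_\gamma(X)=(\lambda_ia_i^n)^{1/2}\check\mu_\gamma(Y)$, where $Y_d=\lambda_i\theta_\gamma\cdot(X-X_\gamma)$ and $Y_m=a_i(X-X_\gamma)_m$ for $m\ne d$. Hence
$$|\psi_\gamma|\le C_N(\lambda_ia_i^n)^{1/2}(1+\rho_\gamma)^{-N},\qquad\rho_\gamma(X):=|Y|\asymp\lambda_i|\theta_\gamma\cdot(X-X_\gamma)|+a_i|X-X_\gamma|.\tag{4}$$
We use two counting facts.

- **(N1)** As $k$ varies, $Y$ runs through a translate of $\mathbb Z^D$.
- **(N2)** For $s\ge1$, at most $Cs^n$ pairs $(d,l)$ have direction within the angle $s/S_i$ of a given line.

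In particular, $\sum_{\gamma\in\Gamma_i}|\psi_\gamma|\le CS_i^n(\lambda_ia_i^n)^{1/2}\le C2^{Ci}$. Each application of the inverse Laplacian to the $\psi_\gamma$ improves this bound by a factor $\lambda_i^{-2}$. Thus there is $N_1$ such that all Schwartz functions satisfy
$$\|u\|_{1,\Psi}\le C\sum_{N\le N_1}\|\nabla^Nu\|_{L^1}.\tag{5}$$

From now on $j$ is large, and
$$\lambda=4^j,\qquad a=2^{\alpha j},\qquad A=(\lambda a^n)^{1/2},\qquad\Gamma^j=\Gamma_{j-1}\cup\Gamma_j\cup\Gamma_{j+1}.$$
We write $u\lessapprox u'$ if $u\le C_\delta2^{\delta j}u'$ for every $\delta>0$. For example, $a_i\lessapprox a\lessapprox a_i$ when $i-j$ is bounded. A quantity is *negligible* if it is $O(2^{-Nj})$ for every $N$. All such bounds are uniform in the indices, points and masks involved.

Following the terminology of [7], we call a function a *$\gamma$-molecule* if it has the form (3) with a profile $\mu$ that is supported in $\Pi_d$ and whose derivatives of every order $\ge0$ are $\lessapprox1$.

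Write $\theta_\gamma=(\theta'_\gamma,\theta_{\gamma,D})$. If $\theta_{\gamma,D}\ne0$, the *slope* of $\gamma$ is $p_\gamma=-\theta_\gamma'/\theta_{\gamma,D}$, and its *plane* is the graph of $\ell_\gamma(x)=t_\gamma+p_\gamma\cdot(x-x_\gamma)$. For bounded slopes,
$$\rho_\gamma(x,t)\asymp\lambda_i|t-\ell_\gamma(x)|+a_i|x-x_\gamma|.$$

### 3.2 The Image Model and the Masks

Fix a real function $\varphi\in C^\infty(\mathbb R^n)$ and a weight $0\ne w\in C_c^\infty(\mathbb R^n)$. Let $w\mathcal L$ be the distribution $u\mapsto\int w(x)u(x,\varphi(x))\,dx$. The image at scale $j$ is
$$f_j=F_j*(w\mathcal L),\qquad\widehat F_j=W(\cdot/\lambda).$$
The model of [1] is $\varphi=0$. The coefficients $c_\gamma=\langle f_j,\psi_\gamma\rangle$ vanish outside $\Gamma^j$. For a mask $\mathcal M_j$ we put
$$\mathcal E_j=\frac{\|f_j^\star-f_j\|_{1,\Psi}}{\|f_j\|_{1,\Psi}}.$$
Rapid recovery means that $\mathcal E_j$ is negligible.

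We attach to the model a subspace $U\subset\mathbb R^n$ of dimension $r$, and write $x=x_U+x_\perp$ for the orthogonal decomposition. If $\alpha\ge1$, we take $U=\{0\}$ and impose no condition on $\varphi$. If $\alpha<1$, we assume:

**(C)** $\varphi(x)=\varphi_0(x_U)+p_0\cdot x_\perp$ with $p_0\in U^\perp$, and $\nabla^2\varphi_0(x_U)$ is invertible on $U$ for all $x\in\operatorname{supp}w$.

This includes hyperplanes ($r=0$), graphs with nonzero Gaussian curvature ($r=n$), and all quadratic polynomials. Fix a compact neighborhood $\mathcal O$ of $\operatorname{supp}w$. For $\alpha<1$, choose it so that the invertibility persists on $\mathcal O$.

Let $T_y(x)=\varphi(y)+\nabla\varphi(y)\cdot(x-y)$. By the inverse function theorem there is $q_0>0$ with the following property. For $x\in\mathcal O$ and $q\in U$ with $|q|\le q_0$, a unique $y(q)\in x+U$ near $x$ satisfies $\nabla\varphi(y(q))=\nabla\varphi(x)+q$. Define
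$$R_x(q)=\varphi(x)-T_{y(q)}(x),$$
and put $R_x(q)=\infty$ for $|q|>q_0$. The function $R_x$ is the local Legendre transform of $\varphi_0$ with its affine part removed. It satisfies
$$\nabla R_x(q)=y(q)-x,\qquad R_x(q)=\tfrac12\,q\cdot\nabla^2\varphi_0(x_U)^{-1}q+O(|q|^3).$$
Let $N_0=\lceil8/\alpha\rceil$, and let $P_x$ be the Taylor polynomial of $R_x$ at $0$ of degree $N_0$. Then
$$\lambda|R_x(q)-P_x(q)|\le C/\lambda\qquad\text{for }|q|\le a^{-1/2}.\tag{6}$$

Let $K\subset\mathbb R^n$ be closed, convex and symmetric about $0$, with nonempty interior. It may be unbounded. Its polar
$$K^\circ=\{\nu:|\nu\cdot x|\le1\text{ for all }x\in K\}$$
is compact, and $\max_{K^\circ}|\nu|$ is the reciprocal of the inradius $\varrho(K)$.

**Definition 1** For $x\in\mathcal O$ put
$$\Theta_j(x,K)=\sup_{\nu\in K^\circ}\Big(\frac{|\nu_\perp|}{a}+\frac{a|\nu_U|}{\lambda}+\lambda\Big|R_x\Big(\frac{\nu_U}{\lambda}\Big)\Big|\Big).$$
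At scale $j$, the cylinder $(z+K)\times\mathbb R$ is called

- *$\varepsilon$-thin* if $\Theta_j(x,K)\ge2^{\varepsilon j}$ for all $x\in\mathcal O\cap(z+2^{\varepsilon j}K)$;
- *$\varepsilon$-thick* if $|w(z)|\ge\varepsilon$ and $\Theta_j(z,K)\le2^{-\varepsilon j}$.

Both properties persist when $\varepsilon$ decreases. If $U=\{0\}$, then $\Theta_j=1/(a\varrho(K))$.

### 3.3 Inpainting of Thin Gaps

We first estimate the coefficients. Put $Mx=\lambda^{-1/2}x_U+a^{-1}x_\perp$ and
$$\Delta_\gamma(x)=\rho_\gamma(x,\varphi(x))+\lambda\big|M\big(\theta'_\gamma+\theta_{\gamma,D}\nabla\varphi(x)\big)\big|.$$
We have $\|M\|\le1/a$. Moreover, all derivatives of order at least two of $x'\mapsto\lambda\varphi(Mx')$ are bounded on $M^{-1}\operatorname{supp}w$, uniformly in $j$.

**Lemma 4** *Let $\omega$ be smooth and supported in $\operatorname{supp}w$.*

*(i) Let $\gamma\in\Gamma^j$ and let $\psi$ be a $\gamma$-molecule. Suppose that $|\nabla^N\omega(x)|\lessapprox a^N(1+a|x-x_\gamma|)$ for all $N\ge0$. Then, for every $N$,*
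$$|\langle F_j*(\omega\mathcal L),\psi\rangle|\lessapprox A\int_{\operatorname{supp}\omega}(1+\Delta_\gamma(x))^{-N}dx.$$

*(ii) Under the same assumptions, $|\langle F_j*(\omega\mathcal L),\psi\rangle|\lessapprox A\det M$.*

*(iii) If $\|\omega\|_\infty\le C$ and $\|\nabla\omega\|_\infty=o(\lambda)$, then for each fixed $c'>0$ there is $c>0$ with*
$$\|F_j*(\omega\mathcal L)\|_2^2\ge c\lambda\,|\{|\omega|\ge c'\}|.$$

*Proof* (i) The function $F_j*\psi$ is again a $\gamma$-molecule. So we must estimate $\int\omega\,u(Y)\,dx$, where $Y$ is evaluated at $(x,\varphi(x))$, and $u$ has spectrum in $\Pi_d$ and Schwartz seminorms $\lessapprox1$. Since $|\eta_d|\ge1/32$ on $\Pi_d$, we can write $u=\partial_du_1$ with $u_1$ of the same kind.

Put $\nabla'=M\nabla$ and $G=\nabla'Y_d=\lambda_iM(\theta_\gamma'+\theta_{\gamma,D}\nabla\varphi)$. All $\nabla'$-derivatives of positive order of $G$, and of $Y_m$ for $m\neq d$, are $\lessapprox1$. The chain rule gives
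$$(1+|G|^2)\,u(Y)=u(Y)+G\cdot\nabla'[u_1(Y)]-\sum_{m\ne d}(\partial_mu_1)(Y)\,G\cdot\nabla'Y_m.$$
Divide by $1+|G|^2$, insert the result in the integral, and integrate the middle term by parts. We obtain finitely many integrals of the original form. Their amplitudes, and all $\nabla'$-derivatives of these, have gained a factor $(1+|G|)^{-1}$. Repeat this $N$ times. The decay of the profiles and the bound $a|x-x_\gamma|\lessapprox|Y|$ then give (i).

(ii) If $U=\{0\}$, integrate $(1+a|x-x_\gamma|)^{-N}$. Now let $U\ne\{0\}$. If $|\theta_{\gamma,D}|$ is below a small constant, then $\Delta_\gamma\ge c\lambda^{1/2}$, which suffices. Otherwise
$$\Delta_\gamma(x)\gtrapprox\lambda^{1/2}|\nabla\varphi_0(x_U)-(p_\gamma)_U|+a|(x-x_\gamma)_\perp|.$$
Since $\nabla\varphi_0$ is a local diffeomorphism near the compact set $\mathcal O_U$, we have, uniformly in $p$ and for $N>r$,
$$\int_{\mathcal O_U}\big(1+\lambda^{1/2}|\nabla\varphi_0(x_U)-p|\big)^{-N}dx_U\le C\lambda^{-r/2}.\tag{7}$$
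The $x_\perp$-integral contributes $a^{-(n-r)}$.

(iii) Rescale the convolution integral. Uniformly for $x\in\operatorname{supp}w$ and $|s|\le1/4$,
$$\lambda^{-1}F_j*(\omega\mathcal L)\big(x,\varphi(x)+s/\lambda\big)=\omega(x)\int\check W\big(y,s+\nabla\varphi(x)\cdot y\big)\,dy+o(1).$$
The integral equals $\int W(-\tau\nabla\varphi(x),\tau)\mathbf e(\tau s)\,d\tau$. Here $|\tau s|\le1/8$, so its real part is bounded below by a positive constant. Square and integrate in $x$ and $s$. $\square$

Parts (i) and (iii), together with (N1), give
$$c\lambda^{1/2}\le\|f_j\|_{1,\Psi}\lessapprox A(\lambda/a)^n.\tag{8}$$

Fix a small $\delta>0$ and put $L=2^{\delta j}$. We write $u\prec u'$ if $|u|\le L^Cu'$ for large $j$, with $C$ depending only on $D$. For an affine function $\ell$ put
$$\|\ell\|_y=\lambda|\ell(y)|+(\lambda/a)|\nabla\ell|.$$
If $|y-y'|\prec1/a$, then $\|\ell\|_y\prec\|\ell\|_{y'}$. Our cluster is
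$$\Lambda=\{\gamma\in\Gamma^j:\Delta_\gamma(y)\le L\text{ for some }y\in\operatorname{supp}w\}.$$

**Proposition 1** *We have $\#\Lambda\le2^{Cj}$, and $\sum_{\gamma\notin\Lambda}|c_\gamma|$ is negligible. If $\alpha<2$, the slopes in $\Lambda$ are bounded, and for each $\gamma\in\Lambda$ there is $y_\gamma\in\mathcal O$ with*
$$|y_\gamma-x_\gamma|\prec1/a,\qquad\|\ell_\gamma-T_{y_\gamma}\|_{y_\gamma}\prec1.$$

*Proof* The centers of the cluster lie in a bounded set, which bounds $\#\Lambda$. By Lemma 4(i) and (N1), the sum outside $\Lambda$ is $\lessapprox A(\lambda/a)^nL^{-N}$ for every $N$.

Let $\alpha<2$ and $\Delta_\gamma(y)\le L$. Then $\theta'_\gamma+\theta_{\gamma,D}\nabla\varphi(y)=o(1)$. So the slope is bounded, and
$$|y-x_\gamma|\prec1/a,\qquad\lambda|\varphi(y)-\ell_\gamma(y)|\prec1,\qquad\lambda|M(p_\gamma-\nabla\varphi(y))|\prec1.\tag{9}$$
If $U=\{0\}$, take $y_\gamma=y$. Otherwise $q=(p_\gamma-\nabla\varphi(y))_U$ satisfies $|q|\prec\lambda^{-1/2}\le1/a$. Take the point $y_\gamma\in y+U$ near $y$ with $\nabla\varphi(y_\gamma)=\nabla\varphi(y)+q$. Then $|p_\gamma-\nabla\varphi(y_\gamma)|\prec a/\lambda$, and
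$$\ell_\gamma(y)-T_{y_\gamma}(y)=\ell_\gamma(y)-\varphi(y)+R_y(q)\prec1/\lambda.\qquad\square$$

We now estimate the coherence of a slab. Fix $\chi_0\in C_c^\infty(-2,2)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-1,1]$. For $\nu,z\in\mathbb R^n$ put
$$\chi(x,t)=\chi_0(\nu\cdot(x-z)),\qquad\ell^\nu(x)=\lambda^{-1}\nu\cdot(x-z).$$
For $\gamma_1\in\Lambda$, let $\Sigma(\gamma_1)$ be the set of $s\in[-L^{C_0},L^{C_0}]$ for which some $\gamma\in\Lambda$ satisfies
$$|x_\gamma-x_{\gamma_1}|\le L^{C_0}/a,\qquad\|\ell_\gamma-\ell_{\gamma_1}-s\ell^\nu\|_{x_{\gamma_1}}\le L^{C_0}.$$
Here $C_0$ is a sufficiently large constant depending only on $D$. Thus $\Sigma(\gamma_1)$ records which planes of the pencil $\ell_{\gamma_1}+s\ell^\nu$ are close to the cluster.

**Lemma 5** *Let $\alpha<2$, $\delta<\varepsilon$, $|\nu|\le2^{-\varepsilon j}\lambda$ and $\emptyset\ne\Lambda'\subset\Lambda$. Up to a negligible term, every $\gamma'\in\Gamma$ satisfies*
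$$\sum_{\gamma\in\Lambda'}|\langle\psi_{\gamma'},\chi\psi_\gamma\rangle|\prec\max_{\gamma_1\in\Lambda'}|\Sigma(\gamma_1)|.$$
*A summand is negligible unless $|X_\gamma-X_{\gamma'}|\prec1/a$.*

*Proof* Say that $\gamma$ *interacts* with $\gamma'$ if both of the following hold.

(a) For some $|s|\le L$, the set $\operatorname{supp}\widehat\psi_\gamma+s(\nu,0)$ meets $\operatorname{supp}\widehat\psi_{\gamma'}$.

(b) Some $X\in\operatorname{supp}\chi$ has $\rho_\gamma(X)\le L$ and $\rho_{\gamma'}(X)\le L$.

If (a) fails, the summand is at most $\int_{|s|>L}|\widehat\chi_0|$. This covers the translates of $\Phi$. If (b) fails, the summand is $O(L^{-N})$ by (4) and Cauchy–Schwarz. As $\#\Lambda\le2^{Cj}$, only interacting indices matter.

Let $\gamma$ interact with $\gamma'$, and let $(\xi,\tau)\in\operatorname{supp}\widehat\psi_\gamma$ and $s$ be given by (a). Then $|\tau|\asymp\lambda$ and $|s\nu|=o(\lambda)$. Hence $\gamma'$ has scale $j+O(1)$ and bounded slope, and
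$$|\xi+\tau p_\gamma|\prec a,\qquad|\xi+s\nu+\tau p_{\gamma'}|\prec a.$$
With $s_\gamma=s\lambda/\tau\prec1$, this gives $|p_\gamma-p_{\gamma'}-s_\gamma\nu/\lambda|\prec a/\lambda$.

The point $(x,t)$ in (b) is at distance $\prec1/a$ from both centers. It satisfies $\lambda|\ell_\gamma(x)-\ell_{\gamma'}(x)|\prec1$ and $\lambda|\ell^\nu(x)|\le2$. Therefore, with $u=(1+|\nu|/a)^{-1}$,
$$\|\ell_\gamma-\ell_{\gamma'}-s_\gamma\ell^\nu\|_{x_{\gamma'}}\prec1,\qquad\|\ell^\nu\|_{x_{\gamma'}}\prec1/u.$$
Fix one interacting $\gamma_1\in\Lambda'$ and subtract its relation from that of $\gamma$. We find that the interval $I_\gamma=s_\gamma-s_{\gamma_1}+[0,u]$ lies in $\Sigma(\gamma_1)$.

If $s\in I_\gamma$, then $p_\gamma$ is at distance $\prec a/\lambda$ from $p_{\gamma_1}+s\nu/\lambda$. Also, $\rho_\gamma\prec1$ at the point of the graph of $\ell_{\gamma_1}+s\ell^\nu$ above $x_{\gamma_1}$. By (N1) and (N2), each $s$ lies in $\prec1$ of the intervals. So the number of interacting indices is $\prec|\Sigma(\gamma_1)|/u$.

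Finally, (4) bounds each summand by $\|\psi_{\gamma'}\|_\infty\int_{\operatorname{supp}\chi}|\psi_\gamma|\prec u$. $\square$

We can now prove the first main result. Its hypothesis is local, so the mask may consist of many separated gaps.

**Theorem 1** *Let $\alpha_j\to\alpha\in(0,2]$, and assume (C) if $\alpha<1$. Let $\varepsilon>0$. Suppose that, for all large $j$, the intersection of $\mathcal M_j$ with each ball of radius $2^{(\varepsilon-\alpha)j}$ lies in an $\varepsilon$-thin cylinder. Then*
$$\mathcal E_j=o(2^{-Nj})\qquad\text{for every }N.$$

*Proof* We may decrease $\varepsilon$. Assume $\varepsilon<\alpha/4$, and also $\varepsilon<(2-\alpha)/4$ if $\alpha<2$.

*Reduction to slabs.* Group the indices $\gamma\in\Lambda$ by the cube of the grid $a^{-1}\mathbb Z^D$ that contains $X_\gamma$. For such a cube, let $\mathcal B$ be the concentric ball of radius $2^{\varepsilon j}/a$. Its projection to $\mathbb R^n$ lies in $\mathcal O$.

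If $\mathcal M_j\cap\mathcal B$ is empty, put $\chi_\gamma=0$. Otherwise it lies in a thin cylinder $(z+K)\times\mathbb R$, and $z+K$ meets $\mathcal O$. We shall then choose $\nu_\gamma\in K^\circ$, with boundedly many values in each cube, and put $\chi_\gamma=\chi_0(\nu_\gamma\cdot(x-z))$.

In both cases $\chi_\gamma=1$ on $\mathcal M_j\cap\mathcal B$. The $L^2$ norm of $\psi_\gamma$ outside $\mathcal B$ is negligible. Expanding $g\in L^2(\mathcal M_j)$ in the frame, we obtain
$$\sum_{\gamma\in\Lambda}|\langle g,\psi_\gamma\rangle|\le(\mu+o(1))\|g\|_{1,\Psi},\qquad\mu:=\sup_{\gamma'\in\Gamma}\sum_{\gamma\in\Lambda}|\langle\psi_{\gamma'},\chi_\gamma\psi_\gamma\rangle|.$$
By Lemma 1, Proposition 1 and (8), it suffices to prove $\mu\to0$.

*The case $\alpha<2$.* We shall arrange that, for every $\gamma_1$ and the slab assigned to it,
$$|\nu_{\gamma_1}|\le2^{-\varepsilon j}\lambda,\qquad|\Sigma(\gamma_1)|\prec2^{-\varepsilon j/N_0}.\tag{10}$$
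By Lemma 5, only $\prec1$ cubes matter for a given $\gamma'$, and then $\mu\prec2^{-\varepsilon j/N_0}$. This tends to zero when $\delta$ is small.

We first determine what $s\in\Sigma(\gamma_1)$ implies for an arbitrary $\nu$. Let $\gamma$ be the corresponding index, and put $y=y_{\gamma_1}$ and $q=\nabla\varphi(y_\gamma)-\nabla\varphi(y)$. Proposition 1 gives $\|T_{y_\gamma}-T_y-s\ell^\nu\|_y\prec1$. In particular,
$$|q|\prec1/a,\qquad|q-s\nu/\lambda|\prec a/\lambda.$$
If $\alpha\ge1$, then $1/a\le a/\lambda$. If $\alpha<1$, then $q\in U$ and $a/\lambda\le1/a$. In both cases
$$|s|\Big(\frac{|\nu_\perp|}a+\frac{a|\nu_U|}\lambda\Big)\prec1.\tag{11}$$
If $\alpha<1$, evaluation at $y$ also gives $\lambda R_y(q)+s\nu\cdot(y-z)\prec1$. Between $q$ and $s\nu_U/\lambda$ we have $|\nabla R_y|\prec1/a$. Together with (6), this yields
$$G_y(s\nu)\prec1,\qquad\text{where } G_y(\nu):=\lambda P_y(\nu_U/\lambda)+\nu\cdot(y-z).\tag{12}$$

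Suppose that some $\nu\in K^\circ$ has $|\nu_\perp|/a+a|\nu_U|/\lambda\ge\frac12 2^{\varepsilon j}$. By thinness, this always happens if $U=\{0\}$. Shrink $\nu$ until equality holds, and use it for the whole cube. Then $|\nu|\le2^{\varepsilon j}\max\{a,\lambda/a\}\le2^{-\varepsilon j}\lambda$, and (11) gives (10).

Suppose that there is no such $\nu$. Then $\alpha<1$, and all $\nu\in K^\circ$ satisfy $|\nu|\le2^{-\varepsilon j}\lambda$ and $|\nu_U|/\lambda\le a^{-1/2}$. There are two possibilities for $y$.

- If $y\in z+2^{\varepsilon j}K$, thinness and (6) show that the first term of $G_y$ reaches modulus $\frac132^{\varepsilon j}$ on $K^\circ$.
- If $y\notin z+2^{\varepsilon j}K$, the bipolar theorem shows that the second term reaches $2^{\varepsilon j}$.

The first term has no constant or linear part. Norms on polynomials of degree at most $N_0$ on $[-1,1]$ are equivalent. Applying this to $s\mapsto G_y(s\nu)$, we get $\max_{K^\circ}|G_y|\ge c2^{\varepsilon j}$ in either case.

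The restrictions to $K^\circ$ of polynomials of degree at most $N_0$ form a space of dimension at most $\binom{n+N_0}{n}$. Choose interpolation nodes in $K^\circ$ that maximize the modulus of the interpolation determinant. They do not depend on $y$, and their Lagrange functions are bounded by $1$. Hence some node $\nu$ satisfies $|G_y(\nu)|\ge c2^{\varepsilon j}$, with a smaller $c$. We take this node as $\nu_{\gamma_1}$.

The Remez inequality (see [2]) states that
$$\sup_I|P|\le(4|I|/|\Sigma|)^{N_0}\sup_\Sigma|P|$$
for a polynomial $P$ of degree at most $N_0$ and a measurable subset $\Sigma$ of positive measure of an interval $I$. Apply it to $P(s)=G_y(s\nu)$ on $I=[-L^{C_0},L^{C_0}]$. By (12), this gives (10).

*The case $\alpha=2$.* Choose $\nu\in K^\circ$ with $|\nu|=2^{\varepsilon j}\lambda$. Here we replace $\chi_0$ by the $N$-th derivative of $s^N\chi_0(s)/N!$. This function is bounded and equals $1$ on $[-1,1]$, so the reduction remains valid.

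Let $\gamma'$ be a coarse index or have scale $i\le(1+\varepsilon/4)j$. The product $\psi_{\gamma'}\overline{\psi_\gamma}$ has $L^1$ norm at most $1$ and spectrum in a ball of radius $C2^{\varepsilon j/2}\lambda$. Integration by parts and Bernstein's inequality give
$$|\langle\psi_{\gamma'},\chi_\gamma\psi_\gamma\rangle|\le C_N2^{-N\varepsilon j/2}.$$
For a large fixed $N$, the sum over $\Lambda$ tends to zero.

If $i>(1+\varepsilon/4)j$, the sum is at most
$$C_N\|\psi_{\gamma'}\|_{L^1}\Big\|\sum_{\gamma\in\Gamma^j}|\psi_\gamma|\Big\|_\infty\le2^{-D(i-j)+o(i)}.$$
This tends to zero uniformly in $i$. $\square$

### 3.4 Failure for Thick Gaps

Let $(z+K)\times\mathbb R$ be $\varepsilon$-thick. We may assume $\varepsilon<\alpha$, and also $\varepsilon<2-2\alpha$ if $\alpha<1$. We construct a part of $f_j$ that essentially lies in this cylinder and whose removal lowers the norm.

Put $B=2^{\varepsilon j/(2N_0)}$ and $H=B/a$, so that $H\to0$. On any Euclidean space, let $\zeta$ be a fixed smooth function with $0\le\zeta\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$.

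If $U=\{0\}$, put $\chi(x)=\zeta((x-z)/H)$ and $\beta\equiv1$, and use the convention $\det J=1$.

If $U\ne\{0\}$, consider the convex body
$$Q=4B\lambda^{-1}(K^\circ)_U+\{q\in U:|q|\le Ba/\lambda\}.$$
By John's theorem, there is a positive symmetric map $J$ on $U$ with $Q\subset J\{|q|\le1\}\subset\sqrt r\,Q$. In particular, $\|J^{-1}\|\le\lambda/(Ba)$. Put
$$\chi(x)=\zeta\Big(\frac{(x-z)_U}{c_1}\Big)\zeta\Big(\frac{(x-z)_\perp}H\Big),\qquad\beta(\nabla\varphi(z)+q)=\zeta(J^{-1}q_U)\,\zeta(q_\perp).$$
The constant $c_1$ is so small that $\nabla\varphi_0$ is a diffeomorphism on the ball of radius $4c_1$ about $z_U$, with bounds uniform in $z\in\operatorname{supp}w$.

In both cases, let $\mathsf B$ be the Fourier multiplier with symbol $\beta(-\xi/\tau)$, and define
$$g=\mathsf B\big(F_j*(\chi w\mathcal L)\big),\qquad I_j=A\,\det J\,H^{n-r}(\lambda^{1/2}/a)^r.$$
The bound on $J^{-1}$ gives $I_j\ge B^nA\det M$.

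For $\gamma\in\Gamma^j$ put $b_\gamma=\beta_\gamma\chi(x_\gamma)$. Here $\beta_\gamma=1$ if $U=\{0\}$. Otherwise $\beta_\gamma=\beta(p_\gamma)$, read as $0$ if $\theta_{\gamma,D}=0$. Put $b_\gamma=0$ outside $\Gamma^j$.

**Proposition 2** *With this notation:*

*(i) $\sum_\gamma|\langle g,\psi_\gamma\rangle-b_\gamma c_\gamma|\lessapprox I_j/B$.*

*(ii) $\|g\|_{1,\Psi}\gtrapprox I_j$.*

*(iii) There is $\tilde g$ supported in $(z+K)\times\mathbb R$ such that $\|g-\tilde g\|_{1,\Psi}$ is negligible.*

*Proof* *Step 1: the coefficients.* For $\gamma\in\Gamma^j$ put $\tilde\psi_\gamma=B(\mathsf B-\beta_\gamma)\psi_\gamma$ and $\omega_\gamma=B(\chi-\chi(x_\gamma))w$. Then
$$B\big(\langle g,\psi_\gamma\rangle-b_\gamma c_\gamma\big)=\langle F_j*(\chi w\mathcal L),\tilde\psi_\gamma\rangle+\beta_\gamma\langle F_j*(\omega_\gamma\mathcal L),\psi_\gamma\rangle.\tag{13}$$
Since $|\nabla^N\chi|\le C_N(a/B)^N$, both $\chi w$ and $\omega_\gamma$ satisfy the assumption of Lemma 4(i).

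If $U=\{0\}$, then $\tilde\psi_\gamma=0$, and we put $\Gamma'=\Gamma^j$. Otherwise, let $\Gamma'$ consist of those $\gamma\in\Gamma^j$ for which $\beta(-\xi/\tau)\ne0$ at some $\eta\in\Pi_d$. The expression (13) vanishes outside $\Gamma'$.

For $U\ne\{0\}$ and $\gamma\in\Gamma'$, the slope is bounded. On $\Pi_d$, the function $-\xi/\tau-p_\gamma$ and all its $\eta$-derivatives are $\lessapprox a/\lambda$. Also $|\nabla^N\beta|\le C_N(\lambda/(Ba))^N$. Hence $\tilde\psi_\gamma$ is a $\gamma$-molecule, and
$$|J^{-1}(p_\gamma-\nabla\varphi(z))_U|\le3.\tag{14}$$

Put $\operatorname{dist}(x)=(|(x-z)_\perp|-2H)_+$. On the support of either amplitude in (13), one of $x$ and $x_\gamma$ lies in $\operatorname{supp}\chi$. So $a\operatorname{dist}(x)\lessapprox\Delta_\gamma(x)$ there. By Lemma 4(i), the sum of the moduli of (13) is
$$\lessapprox A\sum_{\gamma\in\Gamma'}\int_{\operatorname{supp}w}(1+a\operatorname{dist}(x))^{-N}(1+\Delta_\gamma(x))^{-3N}dx.$$
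Summation over $k$ costs a constant, by (N1).

If $U=\{0\}$, the sum over directions is $\lessapprox1$ at each $x$, by (N2). The integral then gives $CH^n$.

If $U\ne\{0\}$, then by (7) each direction contributes at most
$$C\lambda^{-r/2}H^{n-r}\big(1+(\lambda/a)|(p_\gamma)_\perp-p_0|\big)^{-N}.$$
The ellipsoid in (14) is covered by $C\det J\,(\lambda/a)^r$ balls of radius $a/\lambda$. So (N2) bounds the sum of the last factor by $\lessapprox\det J\,(\lambda/a)^r$. This proves (i) in both cases.

Since $\mathsf B\psi_\gamma$ is a $\gamma$-molecule, Lemma 4(ii) gives $\sup_\gamma|\langle g,\psi_\gamma\rangle|\lessapprox A\det M$. By the Parseval property, $\|g\|_2^2$ is at most this supremum times $\|g\|_{1,\Psi}$. Thus (ii) follows from
$$\|g\|_2^2\ge c\lambda\det J\,H^{n-r}=c\,I_jA\det M.\tag{15}$$
It remains to prove (15) and (iii).

*Step 2: the case $U=\{0\}$.* Here (15) follows from Lemma 4(iii). Put $\tilde g=\zeta((x-z)/(3H))\,g$. It is supported in the cylinder, because $\varrho(K)\ge2^{\varepsilon j}/a\ge6H$. Since $\lambda H\ge B$, the decay of $F_j$ and (5) give (iii).

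*Step 3: flatness of the Legendre transform.* From now on $U\ne\{0\}$. We claim that
$$u\mapsto\lambda R_z(Ju)\quad\text{has uniformly bounded derivatives of each order on }|u|\le2.\tag{16}$$
Write $Ju=s\nu_U/\lambda+q'$ with $\nu\in K^\circ$, $|s|\le CB$ and $|q'|\le CBa/\lambda$. By thickness and the choice of $\varepsilon$, both summands have length at most $CB2^{-\varepsilon j}/a$. In particular, $\|J\|\le1/a$.

By thickness and (6), the polynomial $s\mapsto\lambda P_z(s\nu_U/\lambda)$ is $O(2^{-\varepsilon j})$ on $[-1,1]$. It is therefore $O(B^{N_0}2^{-\varepsilon j})=O(1)$ for $|s|\le CB$. Since $|\nabla P_z(q)|\le C|q|$, adding $q'$ changes its value by $O(B^22^{-\varepsilon j})=O(1)$.

Thus the polynomial $\lambda P_z(Ju)$ is bounded on $|u|\le2$, and so are its derivatives. Each derivative of $\lambda(R_z-P_z)(Ju)$ is $O(\lambda\|J\|^{N_0+1})=O(1)$. This proves (16).

*Step 4: stationary phase.* Put $\xi=-\tau p$ with $p=\nabla\varphi(z)+q$. Then $d\xi=|\tau|^ndq$, and $|\tau|\asymp\lambda$ on $\operatorname{supp}\widehat g$. The Fourier transform of $\chi w\mathcal L$ is $\int\chi w(y)\,\mathbf e(\tau(p\cdot y-\varphi(y)))\,dy$, and
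$$p\cdot y-\varphi(y)=p\cdot z-\varphi(z)+q_\perp\cdot(y-z)+\big[q_U\cdot(y-z)-(\varphi-T_z)(y)\big].$$
The bracket depends on $y$ only through $y_U$. It has a single critical point in the support of the cutoff. This point is nondegenerate, and the critical value is $R_z(q_U)$.

Stationary phase with parameters ([12, Sect. 7.7], [14, Sect. 1.1]) gives
$$\int\zeta\Big(\frac{(y-z)_U}{c_1}\Big)w(y)\,\mathbf e(\tau[\cdots])\,dy_U=|\tau|^{-r/2}\,\mathbf e(\tau R_z(q_U))\,\sigma(q_U,y_\perp,\tau).$$
Here $\sigma$ and all its derivatives in $(q_U,y_\perp)$ are uniformly bounded, and
$$|\sigma(0,z_\perp,\tau)|=|w(z)|\,|\det\nabla^2\varphi_0(z_U)|^{-1/2}+O(1/\lambda)\ge c.$$
Consequently
$$\begin{aligned}\widehat g(\Xi)={}&W(\Xi/\lambda)\,\beta(p)\,|\tau|^{-r/2}\,\mathbf e\big(\tau(p\cdot z-\varphi(z)+R_z(q_U))\big)\\&\times\int\zeta\Big(\frac{y_\perp-z_\perp}H\Big)\sigma(q_U,y_\perp,\tau)\,\mathbf e\big(\tau q_\perp\cdot(y_\perp-z_\perp)\big)\,dy_\perp.\end{aligned}\tag{17}$$
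When $r=n$, the integral is read as the value of $\sigma$.

Restrict to $|J^{-1}q_U|\le1$ and $|q_\perp|\le c/(\lambda H)$. Restrict $\tau$ to an interval of length $c\lambda$ on which $W(\Xi/\lambda)=1$ for all these $q$. There the integral in (17) has modulus at least $cH^{n-r}$. Plancherel's theorem gives
$$\|g\|_2^2\ge c\lambda\cdot\lambda^{n-r}\det J\,(\lambda H)^{-(n-r)}H^{2(n-r)},$$
which is (15).

Next, invert the Fourier transform in (17). Apart from the factor
$$\mathbf e\big(-\tau q_U\cdot(x-z)-\tau q_\perp\cdot(x_\perp-y_\perp)\big)$$
and powers of $|\tau|$, the integrand has bounded derivatives in $J^{-1}q_U$ and $q_\perp$, by (16). Integration by parts in these variables gives, for all $N$ and $N'$,
$$|\nabla^{N'}g(x,t)|\le C_{N,N'}\lambda^{D+N'}\big(1+\lambda|J(x-z)_U|+\lambda\operatorname{dist}(x)\big)^{-N}.\tag{18}$$
We also have $|\nabla^{N'}g(X)|\le C\lambda^C(1+|X|)^{-2D-2}$ for $N'\le N_1$. Indeed, $\widehat g$ is supported in $|\Xi|\le C\lambda$, and each of its derivatives is bounded by a power of $\lambda$.

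Put
$$\tilde g=\zeta\big(\lambda J(x-z)_U/B\big)\,\zeta\big((x-z)_\perp/(3H)\big)\,g.$$
Where the cutoff differs from $1$, the bracket in (18) is at least $B$. Taking the geometric mean of the two pointwise bounds and using (5), we see that $\|g-\tilde g\|_{1,\Psi}$ is negligible.

For $\nu\in K^\circ$ we have $|J^{-1}\nu_U|\le\lambda/(4B)$. Hence, on $\operatorname{supp}\tilde g$,
$$|\nu\cdot(x-z)|\le\frac{\lambda}{4B}\cdot\frac{2B}\lambda+2^{-\varepsilon j}a\cdot6H\le1.$$
By the bipolar theorem, $x\in z+K$. $\square$

**Theorem 2** *Let $\alpha_j\to\alpha\in(0,2]$, and assume (C) if $\alpha<1$. Let $\varepsilon>0$. There are $\varepsilon'>0$ and $j_0$ such that, whenever $j\ge j_0$ and $\mathcal M_j$ contains an $\varepsilon$-thick cylinder,*
$$\|f_j^\star-f_j\|_{1,\Psi}\ge2^{\varepsilon'j}\sup_\gamma|\langle f_j,\psi_\gamma\rangle|\qquad\text{and}\qquad\mathcal E_j\ge2^{-3(D-1)j}.$$
*In particular, rapid recovery fails if this happens for infinitely many $j$.*

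*Proof* Apply Lemma 2 to $\tilde g$. Proposition 2 gives
$$\|f_j^\star-f_j\|_{1,\Psi}\gtrapprox I_j\ge B^nA\det M.$$
The first claim follows from Lemma 4(ii). The second follows from (8), because $(a/\lambda)^n\det M\ge\lambda^{-3n/2}$. $\square$

*Remark 1* The two theorems are complementary in the following sense. Let $\varepsilon\le\alpha/2$, and suppose that $(z+K)\times\mathbb R$ is not $\varepsilon$-thin. Then $\Theta_j(x,K)<2^{\varepsilon j}$ at some $x\in\mathcal O\cap(z+2^{\varepsilon j}K)$. Since $P_x(0)=0$, (6) and the equivalence of norms on polynomials give
$$\Theta_j(x,2^{3\varepsilon j}K)\le C2^{-2\varepsilon j}\le2^{-\varepsilon j}.$$
If $|w(x)|\ge\varepsilon$, the dilated mask $(z+2^{4\varepsilon j}K)\times\mathbb R$ therefore contains an $\varepsilon$-thick cylinder.

*Remark 2* Condition (1) and $\liminf\alpha_j>0$ alone do not imply rapid recovery for the system (3). Let $\varphi=0$ and $w(0)\ne0$. Let $\alpha_j\to\frac12$ along even $j$ and $\alpha_j\to1$ along odd $j$. For even $j$ take $H=2^{-2j/3}$ and $\mathcal M_j=[-6H,6H]^n\times\mathbb R$. These masks satisfy (1) for $\varepsilon<1/6$.

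Define $g$ and $\tilde g$ as in the case $U=\{0\}$, with $z=0$ and this $H$. Put $b_\gamma=\chi(x_\gamma)$ on $\Gamma_{j\pm1}$ and $b_\gamma=0$ elsewhere. Since $\widehat g=W(\Xi/\lambda)\widehat{\chi w}(\xi)$,
$$\sum_{\gamma\in\Gamma_{j\pm1}}|\langle g,\psi_\gamma\rangle|^2=\int|\widehat g|^2\big(1-W(\Xi/\lambda)^2\big)\,d\Xi\ge c\lambda H^n.$$
On $\Gamma_{j\pm1}$, Step 1 applies with $a=2^j$ and $B=2^{j/3}$. It gives $\|g\|_{1,\Psi}\gtrapprox\lambda^{1/2}2^{-nj/6}$, while these scales contribute $\lessapprox B^{-1}\lambda^{1/2}2^{-nj/6}$ to $E$ in Lemma 2.

On $\Gamma_j$, the proof of Lemma 4(i) applies with $M=H\cdot\mathrm{Id}$. With (N1) and (N2), it bounds the contribution to $E$ by
$$\lessapprox(\lambda a_j^n)^{1/2}H^n(Ha_j)^{-n}\lessapprox\lambda^{1/2}2^{-nj/4}.$$
Lemma 2 and (5) now give $\mathcal E_j\ge2^{-Cj}$ for large even $j$.

## 4 Inpainting with Specific Surfaces

Consider a family of masks with a size parameter $h_j$. We call $\kappa$ its *critical exponent* if the following holds for every $\varepsilon>0$: rapid recovery holds when $h_j\le2^{-(\kappa+\varepsilon)j}$ for all large $j$, and fails when $h_j\ge2^{-(\kappa-\varepsilon)j}$ for infinitely many $j$.

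**Corollary 1** *Let $w(0)\ne0$, $\mathcal M_j=K_j\times\mathbb R$ and $h_j=\varrho(K_j)$.*

*(i) If $\varphi$ is affine, or if $\alpha\ge1$ and $\varphi$ is any smooth function, then $\kappa=\alpha$.*

*(ii) If $\nabla^2\varphi$ is definite on $\operatorname{supp}w$, then $\kappa=\max\{\alpha,1\}$.*

*The recovery statements do not require $w(0)\ne0$.*

*Proof* In (i), $\Theta_j=1/(ah_j)$. In (ii) we may assume $\alpha<1$. For small $q_0$ we have $|R_x(q)|\asymp|q|^2$. Hence $\Theta_j\ge c/(\lambda h_j^2)$, and for $h_j\ge2^{-j}$ also
$$\Theta_j\le a/(\lambda h_j)+C/(\lambda h_j^2).$$
Apply Theorems 1 and 2. $\square$

Condition (1) implies $\min_ih_j^i\le2^{-(\alpha+\varepsilon/(2n))j}$ for large $j$. So part (i) contains the conclusion of [1, Theorem 3] in our setting, and the other $D-2$ sides of the box may even be infinite.

For an indefinite Hessian, the orientation of the gap matters as well. If $U=\mathbb R^n$, let $m(x)\in\{2,3,\dots,\infty\}$ be the order of vanishing of $s\mapsto R_x(se_1)$ at $s=0$.

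**Corollary 2** *Let $\alpha<1$, let $\nabla^2\varphi$ be invertible on $\operatorname{supp}w$, and let $\mathcal M_j=\{|x_1|\le h_j\}$. Suppose that the supremum $m$ of $m(x)$ over $\operatorname{supp}w\cap\{x_1=0\}$ is attained at a point $z$ with $w(z)\ne0$. Then*
$$\kappa=\min\Big\{2-\alpha,\ 2-\frac2m\Big\}.$$
*If $D=3$, then $m(x)$ is the least $k\ge2$ with $\partial_2^k\varphi(x)\ne0$, and is $\infty$ if there is none.*

*Proof* Put $u=1/(\lambda h_j)$. The polar of the slab is a segment, and
$$\Theta_j(x,K_j)=au+\lambda\sup_{|s|\le u}|R_x(se_1)|.$$
At $z$, the second term is $O(\lambda u^m)$. If $m=\infty$, it is $O(\lambda u^N)$ for every $N$. So the slab, centered at $z$, is thick when $h_j\ge2^{-(\kappa-\varepsilon)j}$.

For recovery it suffices to show that the slab with $h_j=2^{-(\kappa+\varepsilon)j}$ is thin for small $\varepsilon$. If $\kappa=2-\alpha$, then $au=2^{\varepsilon j}$. Otherwise $m<\infty$. Choose $\mathcal O$ sufficiently small. By compactness, for $x\in\mathcal O$ with $|x_1|$ small, one of the derivatives of order at most $m$ of $R_x(se_1)$ at $0$ has modulus at least $c$. Therefore $\Theta_j\ge c\lambda u^m=c2^{m\varepsilon j}$.

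Let $D=3$. We have $\frac d{ds}R_x(se_1)=y_1(se_1)-x_1$. The map $s\mapsto y(se_1)$ is a regular parametrization of the curve $\{\partial_2\varphi=\partial_2\varphi(x)\}$. So $m(x)-1$ is the intersection multiplicity of this curve with the line $\{y_1=x_1\}$. Computed along the line, it is the order of vanishing of $\partial_2\varphi(x_1,\cdot)-\partial_2\varphi(x)$ at $x_2$. $\square$

For $D\ge3$ and $m\ge2$, the function
$$\varphi(x)=x_1x_2+x_2^m+x_3^2+\dots+x_n^2\tag{19}$$
has invertible Hessian, and
$$R_x(se_1)=-\big((x_2+s)^m-x_2^m-mx_2^{m-1}s\big).$$
If $w(0)\ne0$, it realizes the value $m$. Omitting the term $x_2^m$ gives $m=\infty$.

On a saddle, the critical condition for a box involves both its shortest side and its area.

**Corollary 3** *Let $D=3$, $\alpha<1$, $\varphi=x_1x_2$ and $w(0)\ne0$. Let*
$$\mathcal M_j=\{|x_1|\le2^{-\kappa_1j},\ |x_2|\le2^{-\kappa_2j}\}.$$
*Rapid recovery holds if $\max\{\kappa_1,\kappa_2\}>2-\alpha$ or $\kappa_1+\kappa_2>2$. It fails if $\max\{\kappa_1,\kappa_2\}<2-\alpha$ and $\kappa_1+\kappa_2<2$.*

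*Proof* Here $R_x(q)=q_1q_2$. Whenever $\Theta_j$ is finite,
$$\Theta_j\asymp2^{(\max\{\kappa_1,\kappa_2\}-2+\alpha)j}+2^{(\kappa_1+\kappa_2-2)j}.$$
It is finite for large $j$ if $\max\{\kappa_1,\kappa_2\}<2$. Apply Theorems 1 and 2. $\square$

We end with the guarantee that is available when nothing is known about the curvature.

**Theorem 3** *Let $\alpha_j\to\alpha\in(0,2]$, let $\varphi$ be any smooth function, and let $\varepsilon>0$. Suppose that, for all large $j$, the intersection of $\mathcal M_j$ with each ball of radius $2^{(\varepsilon-\alpha)j}$ lies in a slab $\{(x,t):|e\cdot(x-z)|\le h_j\}$, where $|e|=1$ and*
$$h_j=2^{-(\max\{\alpha,\,2-\alpha\}+\varepsilon)j}.$$
*Then rapid recovery holds. If $D\ge3$, the exponent $\max\{\alpha,2-\alpha\}$ cannot be lowered for any $\alpha$.*

*Proof* For $\alpha\ge1$, use Theorem 1 and Corollary 1.

Let $\alpha<1$. We may assume $\varepsilon<\alpha/4$. Define $M$ and $\Lambda$ with $U=\mathbb R^n$. Invertibility of the Hessian was not used in Lemma 4(i) and (iii), in the first assertion of Proposition 1, in the boundedness of the slopes, in (9), or in Lemma 5. So we may follow the proof of Theorem 1 with $\nu=e/h_j$, for which $|\nu|=2^{\varepsilon j}\lambda/a$.

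By (9), $|p_\gamma-\nabla\varphi(x_\gamma)|\prec1/a$ on $\Lambda$. Hence $s\in\Sigma(\gamma_1)$ implies $|s\nu|/\lambda\prec1/a$, that is, $s\prec2^{-\varepsilon j}$. This gives (10), and rapid recovery follows.

Optimality follows from Corollary 2, applied to (19) without the term $x_2^m$. $\square$

For $\alpha<1$ and graphs that do not satisfy (C), Theorem 3 gives a sufficient condition only. We have not determined the critical gaps of such individual graphs.

## References

1. Amiri, Z., Kamyabi-Gol, R.A.: Inpainting via high-dimensional universal shearlet systems. Acta Appl. Math. (2018). https://doi.org/10.1007/s10440-018-0159-0
2. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
3. Chan, T.F., Kang, S.H.: Error analysis for image inpainting. J. Math. Imaging Vis. **26**, 85–103 (2006)
4. Do, V.T.: Multi-component separation, inpainting and denoising with recovery guarantees. arXiv:2202.02806
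5. Do, V.T., Levie, R., Kutyniok, G.: Analysis of simultaneous inpainting and geometric separation based on sparse decomposition. arXiv:2009.09398
6. Donoho, D., Kutyniok, G.: Microlocal analysis of the geometric separation problem. Commun. Pure Appl. Math. **66**, 1–47 (2013)
7. Flinth, A., Schäfer, M.: Multivariate $\alpha$-molecules. arXiv:1504.06976
8. Genzel, M., Kutyniok, G.: Asymptotic analysis of inpainting via universal shearlet systems. SIAM J. Imaging Sci. **7**, 2301–2339 (2014)
9. Guo, K., Labate, D.: The construction of smooth Parseval frames of shearlets. Math. Model. Nat. Phenom. **8**, 82–105 (2013)
10. Guo, K., Labate, D., Rodriguez Ayllon, J.P.: Image inpainting using sparse multiscale representations: image recovery performance guarantees. Appl. Comput. Harmon. Anal. **49** (2020)
11. Han, B., Zhuang, X.: Smooth affine shear tight frames with MRA structure. arXiv:1308.6205
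12. Hörmander, L.: The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer, Berlin (1990)
13. King, E.J., Kutyniok, G., Zhuang, X.: Analysis of inpainting via clustered sparsity and microlocal analysis. J. Math. Imaging Vis. **48**, 205–234 (2014)
14. Sogge, C.D.: Fourier Integrals in Classical Analysis. Cambridge University Press, Cambridge (1993)
15. Strichartz, R.S.: Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations. Duke Math. J. **44**, 705–714 (1977)
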